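# Monotone Non-linearities Can Slow Overrelaxation: Sharp Bounds for Symmetric M-matrices in Arbitrary Orderings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a system $Ax+\phi(x)=0$ in which $A$ is an irreducibly diagonally dominant M-matrix and $\phi$ is smooth, diagonal and non-decreasing. Ortega and Rockoff showed that overrelaxation converges asymptotically at least as fast for this system as for $Ax=0$, provided that $A$ is symmetric and consistently ordered. We examine what remains when either proviso is dropped.

For symmetric $A$ in any ordering, the comparison holds whenever the linear convergence factor $r$ satisfies $r^2\ge\omega-1$. This threshold is best possible for each $1<\omega<2$. For symmetric $A$, at least $1/2$ of the linear rate is always retained, and at least $1/\sqrt3$ is retained after a change of $\omega$ that does not depend on $\phi$. Both constants are sharp. They are approached by the five-point equations for $\Delta u=u^3$ and $\Delta u=e^u$, on specially constructed grid domains with large boundary data, in an ordering that is consistent except at one edge.

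Without symmetry no fraction of the rate is guaranteed. Even with a consistent ordering and real Jacobi eigenvalues of largest modulus $\mu$, the solution can be unstable for any given $\omega$ in $(2/(1+\mu),2)$.

## 1. Introduction

Relaxation processes for the mildly non-linear system

$$Ax+\phi(x)=0,\qquad x\in R^n,\quad n\ge2, \tag{1.1}$$

have been studied both locally and globally (see, e.g., [1]–[4]). Write $A=D-E-F$, with $D$ diagonal and $E$, $F$ strictly lower and upper triangular. We assume throughout that

$$\begin{gathered}A\text{ is irreducibly diagonally dominant},\quad D\ge0,\quad E+F\ge0,\\ \phi_j(x)=\phi_j(x_j),\quad \phi_j\in C^3,\quad \phi_j'\ge0 .\end{gathered} \tag{1.2}$$

Then (1.1) has a unique solution $x^*$. For $0<\omega<2$ put

$$Z=D+\phi'(x^*),\qquad \rho_\omega(Z)=\rho\big((Z-\omega E)^{-1}[(1-\omega)Z+\omega F]\big), \tag{1.3}$$

where $\rho$ denotes the spectral radius. The matrix in (1.3) is the derivative at $x^*$ of one sweep of the extrapolated Gauss-Seidel process, and also of the extrapolated Gauss-Seidel-Newton process. Ortega and Rockoff [1, Theorem 4 and §5.3] proved that both processes have the asymptotic rate of convergence $-\ln\rho_\omega(Z)$ when $\rho_\omega(Z)<1$. From Young's theory [5] they then obtained

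$$\rho_\omega(Z)\le\rho_\omega(D),\qquad 0<\omega<2, \tag{1.4}$$

for symmetric, 2-cyclic, consistently ordered $A$. The value of (1.4) is that its right side involves neither $\phi$ nor $x^*$. Our purpose is to find how far it can be extended.

In Section 2 we enclose certain eigenvalues in an ellipse. In Section 3 we deduce that, for symmetric $A$ in any ordering,

$$\rho_\omega(Z)\le\max\{\rho_\omega(D),\ (\omega-1)_+^{1/2}\}. \tag{1.5}$$

Thus at least half of the linear rate survives. We also give a parameter, computed from the linear problem alone, that preserves the fraction $1/\sqrt3$.

Section 4 treats orderings that are consistent except at one edge. In Section 5 we use them to construct our main examples. These are five-point problems for which Laplace's equation follows Young's convergence curve as closely as we please, at every $\omega$. Nevertheless the term $u^3$ or $e^u$ divides the rate by nearly $2$ at Young's parameter, and divides the best attainable rate by nearly $\sqrt3$. We also show that the threshold in (1.5) is exact, and that symmetry cannot be replaced by reality of the Jacobi eigenvalues.

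The closest earlier work is the linear theory of Kahan [6] and Varga [7]; we know [6] through the accounts in [8, §4.4] and [9, Chapter 12]. For Stieltjes matrices, this theory shows that no ordering improves on Young's convergence factor, and that at Young's parameter $\omega_b$ the factor lies between $\omega_b-1$ and $(\omega_b-1)^{1/2}$. The guarantee of one half can be extracted from that theory, and we claim little for it. A halved rate also appears in the Fourier analysis of periodic problems [10].

These results compare a matrix with Young's formula. They do not decide whether one matrix, in one ordering, can be moved from the fast extreme to the slow extreme by *increasing* its diagonal. To our knowledge the answer to this question is new, as are the threshold in (1.5) and the constant $1/\sqrt3$.

Our examples borrow an idea from Hatano and Nelson [11] (see also [12]): on a ring, poor transmission keeps eigenvalues near the real axis under a non-Hermitian twist.

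## 2. Eigenvalue Estimates

Call a matrix $B$ *admissible* if it is symmetric, non-negative and irreducible, has zero diagonal, and satisfies $\rho(B)<1$. Let $L$ be its strictly lower triangular part, and set

$$\beta=\omega-1,\qquad H_\omega=(I-\omega L)^{-1}(\omega L^T-\beta I),\qquad r_\omega(B)=\rho(H_\omega).$$

If $A$ is symmetric, then $B_Z=Z^{-1/2}(E+F)Z^{-1/2}$ is admissible, $B_Z\le B_D$, and $\rho_\omega(Z)=r_\omega(B_Z)$. Conversely, every admissible $B$ equals $B_D$ for a symmetric $A$ satisfying (1.2). Indeed, take $A=U(I-B)U$, where the diagonal matrix $U$ contains a Perron vector of $B$. Also, every diagonal $Z\ge D$ arises from some $\phi$.

Since $\det H_\omega=(-\beta)^n$, and since overrelaxation converges for positive definite matrices when $0<\omega<2$ (see [8]),

$$|\beta|\le r_\omega(B)<1. \tag{2.1}$$

For complex $\eta\ne0$ and real $s>0$ define

$$M(\eta)=\eta L+\eta^{-1}L^T,\qquad \nu_\omega(\eta)=\frac{\eta+\beta/\eta}{\omega},\qquad p_B(s)=\rho(M(s)).$$

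Then

$$\det(\eta^2I-H_\omega)=(\omega\eta)^n\det(\nu_\omega(\eta)I-M(\eta)). \tag{2.2}$$

Note that $\nu_\omega(1)=1$, and that $\nu_\omega(s)$ increases with $\omega$ when $0<s<1$. If $\beta=e^{-2c}$, then

$$\nu_\omega(e^{-g})=\frac{\cosh(c-g)}{\cosh c},\qquad \nu_\omega(ie^{-g})=i\,\frac{\sinh(c-g)}{\cosh c}. \tag{2.3}$$

Young's convergence factor $Y(\omega,\mu)$ is the largest value of $|\eta|^2$ for which $\nu_\omega(\eta)\in[-\mu,\mu]$. With $\omega_b=2/(1+\sqrt{1-\mu^2})$, it is

$$Y(\omega,\mu)=\begin{cases}\frac14\big(\omega\mu+\sqrt{\omega^2\mu^2-4\beta}\,\big)^2,&\omega\le\omega_b,\\ \beta,&\omega\ge\omega_b.\end{cases}$$

This function is continuous on $[0,2]\times[0,1]$. It equals $1$ if $\omega=0$, $\omega=2$ or $\mu=1$, and its minimum over $\omega$ is $\omega_b-1$.

Part (a) of each of the next two lemmas belongs to the theory of Kahan and Varga. We include the short proofs.

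**Lemma 1:** Let $B$ be admissible.

(a) The function $p_B$ is non-increasing on $(0,1]$.

(b) If $|\eta|=s<1$, all eigenvalues of $M(\eta)$ lie on or inside the ellipse centered at $0$ with real and imaginary semi-axes

$$p_B(s)\qquad\text{and}\qquad p_B(s)\,\frac{1-s^2}{1+s^2}.$$

**Proof:** Write $s=e^{-g}$ with $g>0$, and let $\epsilon_{jl}=\operatorname{sign}(j-l)$. Let $u$ and $v$ be positive right and left Perron vectors of $M(s)$, and put $Q=\operatorname{diag}\sqrt{u_j/v_j}$. Then $Q^{-1}M(s)Q$ has entries $B_{jl}e^{z_{jl}}$, where

$$z_{jl}=-g\epsilon_{jl}+\ln Q_{ll}-\ln Q_{jj}=-z_{lj}.$$

Both this matrix and its transpose have the Perron vector $(\sqrt{u_jv_j})$. Averaging them gives

$$\rho\big((B_{jl}\cosh z_{jl})\big)=p_B(s). \tag{2.4}$$

For $0\le c\le1$, the symmetric part of $Q^{-c}M(s^c)Q^c$ has entries $B_{jl}\cosh(cz_{jl})\le B_{jl}\cosh z_{jl}$. Hence $p_B(s^c)\le p_B(s)$, which is (a).

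For (b), let $\eta=se^{i\theta}$, fix a real $\psi$, and choose

$$c=\cos^2\psi+\tanh^2g\,\sin^2\psi\in(0,1].$$

The matrix $Q^{-c}M(\eta)Q^c$ has entries $B_{jl}\exp(i\theta\epsilon_{jl}+z'_{jl})$, where

$$z'_{jl}=cz_{jl}-(1-c)g\epsilon_{jl}.$$

The entries of the Hermitian part of $e^{-i\psi}Q^{-c}M(\eta)Q^c$ therefore have moduli $B_{jl}|\cosh(z'_{jl}-i\psi)|$. Now $\sinh^2$ is convex and $(1-c)\sinh^2g=\tanh^2g\sin^2\psi$, so

$$\begin{aligned}|\cosh(z'_{jl}-i\psi)|^2&=\sinh^2z'_{jl}+\cos^2\psi\\ &\le c\sinh^2z_{jl}+(1-c)\sinh^2g+\cos^2\psi\\ &=c\cosh^2z_{jl}.\end{aligned}$$

By (2.4), this Hermitian part has norm at most $\sqrt c\,p_B(s)$. Every eigenvalue $\nu$ of $M(\eta)$ thus satisfies

$$\operatorname{Re}(e^{-i\psi}\nu)\le p_B(s)\,(\cos^2\psi+\tanh^2g\sin^2\psi)^{1/2}$$

for all $\psi$. The right side is the support function of the stated ellipse, and the proof is complete.

**Lemma 2:** Let $B$ be admissible, let $0<\omega<2$, and put $r=r_\omega(B)$.

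(a) We have $p_B(s)<\nu_\omega(s)$ for $\sqrt r<s\le1$. Moreover, $r\ge Y(\omega,\rho(B))$.

(b) If $0<s<1$, $s^4\ge\beta$ and $p_B(s)<\nu_\omega(s)$, then $H_\omega$ has no eigenvalue of modulus $s^2$.

**Proof:** The first inequality of (a) holds at $s=1$. By (2.2), equality at some $s>\sqrt r$ would make $s^2$ an eigenvalue of $H_\omega$, which is impossible. So the inequality holds throughout $(\sqrt r,1]$.

By Lemma 1(a), it follows that $\nu_\omega(s)>\rho(B)$ on that interval. If $\omega\le\omega_b$, then $\nu_\omega(\sqrt Y)=\rho(B)$, whence $Y\le r$. If $\omega\ge\omega_b$, use (2.1).

For (b), we have

$$\nu_\omega(se^{i\theta})=\nu_\omega(s)\Big(\cos\theta+i\,\frac{1-\beta/s^2}{1+\beta/s^2}\sin\theta\Big).$$

Since $-1<\beta/s^2\le s^2$, the fraction is at least $(1-s^2)/(1+s^2)$. Thus $\nu_\omega(se^{i\theta})$ lies on an ellipse both of whose semi-axes exceed those of Lemma 1(b). The conclusion follows from (2.2).

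## 3. Application to Asymptotic Rates of Convergence

**Theorem 1:** Assume (1.2), and let $A$ be symmetric. Let $0<\omega<2$ and $r=\rho_\omega(D)$. Then

$$\rho_\omega(Z)\le\max\{r,\ (\omega-1)_+^{1/2}\}\le r^{1/2}. \tag{3.1}$$

In particular, (1.4) holds at $\omega$ if $r^2\ge\omega-1$. Moreover,

$$\rho_{\omega'}(Z)\le r^{1/\sqrt3}\qquad\text{for}\qquad \omega'=1+r^{2/\sqrt3}. \tag{3.2}$$

**Proof:** Suppose that $\max\{r,\beta_+^{1/2}\}<s^2<1$. By $B_Z\le B_D$ and Lemma 2(a),

$$p_{B_Z}(s)\le p_{B_D}(s)<\nu_\omega(s).$$

Lemma 2(b), applied to $B_Z$, excludes eigenvalues of modulus $s^2$. Together with (2.1), this proves (3.1).

By Lemma 2(a), $r>0$. Write $r=e^{-2\sqrt3g}$, so that $\omega'=1+e^{-4g}$. Lemma 2(a), the inequality $\omega\le1+r$, and (2.3) give

$$p_{B_D}(\sqrt r)\le\nu_\omega(\sqrt r)\le\nu_{1+r}(\sqrt r)=\frac1{\cosh\sqrt3g}.$$

We also have $\cosh2g\le\cosh g\,\cosh\sqrt3g$. This follows factor by factor from the product expansion $\cosh x=\prod_j(1+c_jx^2)$, in which all $c_j>0$, because $1+4u\le(1+u)(1+3u)$.

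Hence, for $e^{-g}<s<1$, Lemma 1(a) and (2.3) yield

$$p_{B_Z}(s)\le p_{B_D}(\sqrt r)\le\frac{\cosh g}{\cosh2g}<\nu_{\omega'}(s).$$

Since $s^4>\omega'-1$, Lemma 2(b) shows that $\rho_{\omega'}(Z)\le e^{-2g}$. This is (3.2).

**Corollary:** Under the assumptions of Theorem 1, the rates $R_\omega(\cdot)=-\ln\rho_\omega(\cdot)$ satisfy

$$R_\omega(Z)\ge\tfrac12R_\omega(D),\qquad \sup_\omega R_\omega(Z)\ge\tfrac1{\sqrt3}\sup_\omega R_\omega(D). \tag{3.3}$$

For the examples we need to know the effect of a very large $\phi'(x^*)$. Suppose that $Z_{jj}\to\infty$ on a proper subset of the indices, while $Z_{jj}\to D_{jj}$ elsewhere. Let $B'$ be obtained from $B_D$ by deleting that subset. Then

$$\rho_\omega(Z)\to r_\omega(B')\qquad\text{uniformly for }0<\omega<2. \tag{3.4}$$

Indeed, $B_Z$ tends to $B'$ bordered by zero rows and columns. These contribute only the eigenvalue $-\beta$, whose modulus is at most $r_\omega(B')$. The convergence is uniform because the spectral radius is uniformly continuous on compact sets of matrices.

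## 4. Orderings That Are Consistent Except at One Edge

We regard a symmetric non-negative matrix as a weighted graph.

**Definition:** An admissible $B$ has the *seam* $(a,b)$, with *twist* $m\ge1$, if $a<b$, $B_{ab}>0$, and there are integer levels $\ell_j$ such that

- $\ell_b=\ell_a+m+1$;
- $\ell_l=\ell_j+1$ for every other edge $(j,l)$ with $j<l$.

Let $B_0$ be $B$ with the seam edge removed, put $w=B_{ab}$, and define

$$\tau(\nu)=w\,[(\nu I-B_0)^{-1}]_{ab}.$$

Fix $\mu<1$, and let $d>0$ denote the distance from $\nu$ to $[-\mu,\mu]$. Suppose that $X$ and $X'$ are Hermitian with spectra in $[-\mu,\mu]$, and that $X-X'$ has rank at most two and norm at most one. Then

$$(1+1/d)^{-2}\le\left|\frac{\det(\nu I-X)}{\det(\nu I-X')}\right|\le(1+1/d)^2. \tag{4.1}$$

The upper bound holds because the quotient equals $\det[I+(X'-X)(\nu I-X')^{-1}]$. The lower bound follows by interchanging $X$ and $X'$.

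**Lemma 3:** Let $B_k$ be admissible matrices with seams, with twists $m_k\to\infty$, and with $\rho(B_k)\le\mu<1$. Let $\omega_k\to\omega\in(0,2)$, and write $Y=Y(\omega,\mu)$.

(a) Let $Y\le r<1$. Suppose that

$$\limsup|\tau_k(\nu_k)|^{1/m_k}<|\eta|$$

whenever $r<|\eta|^2\le1$ and $\nu_k\to\nu_\omega(\eta)$. Then $\limsup r_{\omega_k}(B_k)\le r$.

(b) Let $Y<t<1$ and $iy=\nu_\omega(i\sqrt t)$. Suppose that

$$\liminf|\tau_k(iy_k)|^{1/m_k}>\sqrt t$$

for every real sequence $y_k\to y$. Then $\liminf r_{\omega_k}(B_k)\ge t$.

**Proof:** We first omit the index $k$. Conjugation by $\operatorname{diag}(\eta^{\ell_j})$ transforms $M(\eta)$ into

$$B(\zeta)=B_0+w(\zeta e_ae_b^T+\zeta^{-1}e_be_a^T),\qquad\zeta=\eta^m.$$

With $G=(\nu I-B_0)^{-1}$, evaluation of a $2\times2$ determinant gives

$$\frac{\det(\nu I-B(\zeta))}{\det(\nu I-B_0)}=q(\nu)-\tau(\nu)(\zeta+\zeta^{-1}),\qquad q=1+w^2(G_{ab}^2-G_{aa}G_{bb}).$$

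At $\zeta=i$ the right side is $q$. The matrix $B(i)$ is Hermitian, and its entries have the moduli of those of $B$. Hence $|q|$ obeys the bounds (4.1). By (2.2), a number $\eta^2$ of modulus greater than $Y(\omega_k,\mu)$ is an eigenvalue of the $k$th iteration matrix exactly when

$$F_k(\eta)\equiv1-\frac{\tau_k(\nu_{\omega_k}(\eta))}{q_k(\nu_{\omega_k}(\eta))}\,(\eta^{m_k}+\eta^{-m_k})=0. \tag{4.2}$$

If (a) were false, then along a subsequence there would be zeros $\eta_k\to\eta$ with $|\eta_k|<1$ and $|\eta|^2>r$. The hypothesis gives $F_k(\eta_k)\to1$, a contradiction.

If (b) were false, then along a subsequence the $F_k$ would have no zeros in an annulus $t_0<|\eta|^2<4$, where $Y<t_0<t$. For large $k$, the distance $d$ is bounded below on this annulus. Since $|\tau_k|\le1/d$, the functions

$$u_k=m_k^{-1}\ln|F_k|$$

are harmonic there and uniformly bounded above.

Every walk from $a$ to $b$ in $B_0$ has more than $m$ edges. The Neumann series therefore gives

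$$|\tau_k(\nu)|\le\sum_{j>m_k}\mu^j|\nu|^{-j-1},\qquad|\nu|>\mu.$$

Because $\nu_\omega(1)=1>\mu$, it follows that $F_k\to1$ uniformly on a small disc about $\eta=1$. By Harnack's inequality, a subsequence of the $u_k$ converges locally uniformly to a harmonic function. This function vanishes on the disc, and hence on the whole annulus. But the hypothesis and (4.2) give $\liminf u_k(i\sqrt t)>0$. This contradiction completes the proof.

To estimate $\tau$ we cut $B_0$ into pieces. A *piece* is a weighted graph $X$, with $\rho(X)\le\mu$, in which an entry vertex and an exit vertex are marked. Its *transmission* is the element of $(\nu I-X)^{-1}$ belonging to these two vertices, and has modulus at most $1/d$. In the next lemma, $C$ depends only on the weight $w>0$ and on a lower bound for $d$.

**Lemma 4:** (a) Let a piece be formed from two disjoint pieces by joining the exit of the first to the entry of the second with an edge of weight $w$. In modulus, its transmission lies between $C^{-1}$ and $C$ times the product of their transmissions.

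(b) Let a piece consist of a path of $l\ge2$ vertices from entry to exit, with edge weights $w$, and of disjoint trees attached to these vertices. Eliminating the trees from $\nu I-X$ leaves a tridiagonal matrix; call its diagonal $wf_1,\dots,wf_l$. Then the transmission has modulus at most $C/\rho(T)$, where

$$T=\prod_{j=1}^l\begin{pmatrix}f_j&-1\\1&0\end{pmatrix}.$$

(c) If there are no trees and $\nu=iy$ with $y>0$, then $i^l$ times the transmission is real and at least $w^{-1}\xi^{-l}$. Here $\xi>1$ is defined by $\xi-\xi^{-1}=y/w$, and $\ln\xi\le y/(2w)$.

**Proof:** In (a), let $G'$ and $G''$ be the resolvents of the two pieces, and let $j$ and $j'$ be the joined vertices. Block elimination shows that the product of the transmissions is multiplied by

$$w/(1-w^2G'_{jj}G''_{j'j'}).$$

The denominator is the quotient of the characteristic polynomials with and without the new edge, so (4.1) applies.

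In (b), let $\delta$ be the determinant of the tridiagonal matrix with diagonal $f_j$ and off-diagonal entries $-1$. Let $\delta'$ be the same determinant with the first and last indices omitted, and let $G$ be the resolvent of the piece. The three-term recurrence, Cramer's rule and Jacobi's identity for minors give

$$\operatorname{tr}T=\delta-\delta',\qquad wG_{1l}=1/\delta,\qquad \delta'/\delta=w^2(G_{11}G_{ll}-G_{1l}^2).$$

Hence $w|G_{1l}\operatorname{tr}T|\le1+w^2/d^2$. Since $\det T=1$, we have $\rho(T)\le|\operatorname{tr}T|+1$, and (b) follows.

In (c), $\delta=i^l\delta_l$, where $\delta_0=1$, $\delta_1=y/w$ and $\delta_l=(y/w)\delta_{l-1}+\delta_{l-2}$. By induction $0<\delta_l\le\xi^l$. Finally, $\ln\xi=\operatorname{arsinh}(y/(2w))\le y/(2w)$.

## 5. Examples

### 5.1 The five-point equations

Let $\Omega$ be a finite connected subset of the integer lattice, and let $h>0$. The five-point equations for $\Delta u=\sigma(u)$ are

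$$4x_P-\sum_{Q\sim P}x_Q+h^2\sigma(x_P)=0,\qquad P\in\Omega, \tag{5.1}$$

where the sum is over the four lattice neighbors of $P$, and $x_Q$ is prescribed for $Q\notin\Omega$. For $\sigma(u)=u^3$ and $\sigma(u)=e^u$, the non-linearities tested in [1], the system satisfies (1.2) and $A$ is symmetric. The factor $\rho_\omega(D)$ is that of Laplace's equation on $\Omega$ in the same ordering.

**Theorem 2:** Let $\sigma(u)=u^3$ or $e^u$, let $h>0$, and let $\frac12<\alpha<1$. Let $W$ be an integer that is sufficiently large in terms of $\alpha$, and put $\mu=\cos(\pi/(W+1))$. Then for every $\varepsilon>0$ there are a set $\Omega$, an ordering that is consistent except at one edge, and boundary values such that, for all $0<\omega<2$,

$$|\rho_\omega(D)-Y(\omega,\mu)|<\varepsilon, \tag{5.2}$$

$$\rho_\omega(Z)>\max\{Y(\omega,\mu),\ (\omega-1)_+^\alpha\}-\varepsilon. \tag{5.3}$$

The set $\Omega$ will be a ring with small teeth. In the linear problem the teeth suppress transmission around the ring. The non-linear term removes their influence, and a slowly decaying mode appears.

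**Proof:** *The domain.* Fix a positive integer $\kappa$ with $(\kappa+14)/(\kappa+7)<\alpha/(1-\alpha)$. Take $W\ge4$ so large that

$$\vartheta\equiv\frac{\kappa/\mu+14}{\kappa+7}\le\frac{\alpha}{1-\alpha},\qquad \omega_b-1>\exp\Big(-\frac{\gamma}{4(\kappa+7)}\Big). \tag{5.4}$$

Here $\omega_b$ is Young's parameter for $\mu$, and $\gamma>0$ is the absolute constant in (5.5) below.

For $k=1,2,\dots$ put $K=\kappa k$ and $N=7k+3$. The set $\Omega_k$ has three kinds of points.

1. There are four diagonal *strips*: the set
$$\{P:\ |P_1-P_2|\le K,\quad 1\le j(P)\le W\},\qquad j(P)=P_1+P_2-2N-K+1,$$
and its reflections in the axes. In this set $P_1\ge N$ and $P_2\ge N$, with equality only at the *ports* $(N,N+K)$ and $(N+K,N)$ respectively.

2. There are four *bridges*, $\{|P_1|<N,\ P_2=\pm(N+K)\}$ and $\{|P_2|<N,\ P_1=\pm(N+K)\}$. Each joins two ports, so the strips and bridges form a ring.

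3. On the top bridge, divide the $14k$ points with $-7k<P_1\le7k$ into $k$ cells of length $2$, followed by $k$ cells of each of the lengths $3$, $4$ and $5$. Call the last point of each cell a *base*. The two points directly above and below each base are *teeth*. Each tooth has its base as its only neighbor in $\Omega_k$.

Let $a=(N+K,N)$ and $b=(N+K,N-1)$. Define the level of a point to be its distance from $a$ in the graph with the edge $ab$ removed, and number the points by increasing level. The lattice is bipartite, so every other edge joins consecutive levels. Thus $(a,b)$ is a seam, with twist

$$m_k=8K+8N-2\sim8(\kappa+7)k.$$

Let $B_k$ be one quarter of the adjacency matrix of $\Omega_k$, and let $B_k'$ be obtained by deleting the teeth. Both have the same seam and twist.

*The Jacobi radius.* Put $v_1=\sin(\pi/(W+1))$. Define $v(P)=\sin(j(P)\pi/(W+1))$ on the first strip, and extend it by reflection to the others. Set $v=v_1$ on the bridges and $v=v_1/2$ on the teeth.

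Then $B_kv\le\mu v$. In the strips this follows from the addition formula for the sine. At a port, the bridge neighbor takes the place of a missing strip neighbor of larger value. On the bridges and teeth it follows from $\mu\ge3/4$. Hence $\rho(B_k')\le\rho(B_k)\le\mu$.

Let $J_l$ be the adjacency matrix of a path of $l$ vertices. In the coordinates $P_1-P_2$ and $j(P)$, a strip is one of the two connected components of $\frac14J_{2K+1}\otimes J_W$. Its spectral radius is $\mu\cos(\pi/(2K+2))$. Therefore $\rho(B_k)$ and $\rho(B_k')$ both tend to $\mu$.

*The linear problem.* Put $z=4\nu$. In Lemma 4(b), an ordinary bridge point has $f_j=z$, and a base has $f_j=z-2/z$. Let $T_1$ be the transfer matrix of one ordinary point, and let $T_2,\dots,T_5$ be those of the four kinds of cell. The last column of the following table lists values of $z\ne0$ at which the trace lies outside $[-2,2]$.

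| Matrix | Trace | Values of $z$ |
|---|---|---|
| $T_1$ | $z$ | $z\notin[-2,2]$ |
| $T_2$ | $z^2-4$ | $0<z^2<2$ |
| $T_3$ | $z^3-5z+2/z$ | $z^2=2$ |
| $T_4$ | $(z^2-2)(z^2-4)-2$ | $2<z^2<4$ |
| $T_5$ | $z^5-7z^3+11z-2/z$ | $z^2=4$ |

Each $T_p$ has determinant one. So $\rho(T_p)\ge1$, with strict inequality when its trace is outside $[-2,2]$. The table covers every complex $z\ne0$, and therefore $\prod_p\rho(T_p)>1$ for all such $z$. This product is continuous. It tends to infinity as $z\to0$ (by $T_3$) and as $z\to\infty$ (by $T_1$). Hence there is an absolute constant $\gamma>0$ with

$$\prod_{p=1}^5\rho(T_p(z))\ge e^\gamma,\qquad z\ne0. \tag{5.5}$$

With the seam removed, the graph is a chain of thirteen pieces: four strips, three plain bridges, four periodic stretches and two short ends of the top bridge. Apply Lemma 4(b) to the periodic stretches and to one plain bridge, which has more than $k$ points. Bound the other transmissions by $1/d$. Lemma 4(a) and (5.5) then give

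$$|\tau_k(\nu)|\le Ce^{-\gamma k},$$

where $C$ depends only on a lower bound for $d$.

Let $\omega_k\to\omega\in(0,2)$. Since $Y(\omega,\mu)\ge\omega_b-1$, the second condition of (5.4) verifies the hypothesis of Lemma 3(a) with $r=Y(\omega,\mu)$. Lemma 2(a) supplies the opposite bound, so

$$r_{\omega_k}(B_k)\to Y(\omega,\mu). \tag{5.6}$$

If $\omega$ is $0$ or $2$, then (5.6) follows from Lemma 2(a) and (2.1) alone. By compactness, $r_\omega(B_k)\to Y(\omega,\mu)$ uniformly in $\omega$. This gives (5.2) for large $k$.

*The ring without teeth.* Diagonalizing $J_W$ expresses the transmission of a strip, from port to port, as

$$\sum_{j=1}^W\frac2{W+1}\sin^2\Big(\frac{j\pi}{W+1}\Big)\,G_j(\nu).$$

Here $G_j$ is the transmission of a path of $2K+1$ vertices with edge weight $\frac12\cos(j\pi/(W+1))$. The path has an even number of edges, so the sign of the weight is immaterial, and a zero weight gives $G_j=0$.

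By Lemma 4(c), all non-zero terms have the same argument at $\nu=iy$, $y>0$. Retaining only $j=1$, we see that the modulus of the sum is at least a positive constant times $e^{-(2K+1)y/\mu}$. The transmission of a plain bridge has modulus at least $4e^{-2(2N-1)y}$. By Lemma 4(a), the function $\tau_k'$ belonging to $B_k'$ satisfies

$$\liminf|\tau_k'(iy_k)|^{1/m_k}\ge e^{-\vartheta y}\qquad\text{when }y_k\to y>0.$$

Now let $\omega_k\to\omega\in(1,2)$, and suppose that $Y(\omega,\mu)<t<\beta^\alpha$. Write $\beta=e^{-2c}$ and $t=e^{-2g}$, so that $\alpha c<g<c$. By (2.3), the number $y$ of Lemma 3(b) satisfies $0<y\le\tanh(c-g)\le c-g$. By (5.4),

$$\vartheta y\le\frac{\alpha}{1-\alpha}(c-g)<g .$$

Thus Lemma 3(b) applies to every such $t$. Combining this with Lemma 2(a), which also covers all other limits $\omega\in[0,2]$, we obtain

$$\liminf r_{\omega_k}(B_k')\ge\max\{Y(\omega,\mu),\ (\omega-1)_+^\alpha\}.$$

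By compactness, for large $k$ the inequality (5.3) holds for all $\omega$ with $r_\omega(B_k')$ in place of $\rho_\omega(Z)$ and $\varepsilon/2$ in place of $\varepsilon$. Fix such a $k$ for which (5.2) also holds.

*The boundary values.* By (3.4), it remains to choose data depending on a parameter $\Lambda\to\infty$ so that $\sigma'(x^*_P)$ tends to infinity on the teeth and to zero elsewhere. The *tip* of a tooth is the boundary point next to it on the side opposite its base. A tip has no other neighbor in $\Omega_k$.

For $\sigma(u)=u^3$, prescribe $4\Lambda+h^2\Lambda^3$ at the upper tips, its negative at the lower tips, and zero at all other boundary points. The solution of (5.1) is then $\Lambda$ on the upper teeth, $-\Lambda$ on the lower teeth, and zero elsewhere, as required.

For $\sigma(u)=e^u$, let $\Omega'$ consist of the points of the top bridge that satisfy $|P_1|\le N-2$ and are not bases. Set $x=\Lambda$ on the teeth, and $x=-2\Lambda$ on $\Omega'$ and outside $\Omega_k$. Solve (5.1) at the remaining points. The neighbors of a base are two teeth and two points of $\Omega'$, so its value is at most $-\Lambda/2$. The other computed values are at most $-2\Lambda$ by the discrete maximum principle.

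Next alter the boundary value directly above each point of $\Omega'$ so that the equation at that point holds. The only other equations affected are those at teeth. Finally, alter the values at the tips so that the equations at the teeth hold. The resulting solution equals $\Lambda$ on the teeth and is at most $-\Lambda/2$ elsewhere in $\Omega_k$. This completes the proof.

**Corollary:** Neither constant in (3.3) can be increased, even for the equations (5.1) with $\sigma(u)=u^3$ or with $\sigma(u)=e^u$, when the domain, ordering and boundary values are unrestricted.

**Proof:** Take $\omega=\omega_b$ in Theorem 2 and let $\varepsilon\to0$. The upper limit of $R_\omega(Z)/R_\omega(D)$ is at most $\alpha$, which may be taken arbitrarily near $1/2$.

For the second constant write $\mu=1/\cosh c_0$, so that $\omega_b-1=e^{-2c_0}$. Define $g$ by

$$e^{-2g}=\min_\omega\max\{Y(\omega,\mu),(\omega-1)_+^\alpha\}.$$

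Then $0<g\le c_0$. As $\varepsilon\to0$, the upper limit of the ratio of the two optimal rates is at most $g/c_0$.

At the minimizing $\omega$ we have $Y\le e^{-2g}$. Thus $\nu_\omega(s)$ avoids $[-\mu,\mu]$ for $e^{-g}<s\le1$, and so $\nu_\omega(e^{-g})\ge\mu$. We also have $\omega\le1+e^{-2g/\alpha}$. By (2.3) and monotonicity in $\omega$,

$$\frac1{\cosh c_0}\le\frac{\cosh(g/\alpha-g)}{\cosh(g/\alpha)}.$$

As $W\to\infty$ we have $c_0\to0$, and taking logarithms gives

$$(2/\alpha-1)g^2\le c_0^2+O(c_0^4).$$

Hence $\limsup g/c_0\le(2/\alpha-1)^{-1/2}$. This tends to $1/\sqrt3$ as $\alpha\to1/2$, and the proof is complete.

The domains of Theorem 2 have features one mesh width across, and the boundary values are large. We make no such claim for refinements of a fixed smooth problem.

### 5.2 The threshold for a given parameter

The loss in Theorem 2 occurs for $\omega$ near $2$. With general weights, (1.4) can fail at every $\omega\in(1,2)$, and for every linear factor strictly between the least possible value $\omega-1$ and the threshold of Theorem 1.

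**Theorem 3:** Let $1<\omega<2$, $\beta=\omega-1$ and $\beta<r<\sqrt\beta$, so that $r<(r+\beta)/(1+r)$. For every $t$ with

$$r<t<\frac{r+\beta}{1+r}$$

there is a system satisfying (1.2), with $A$ symmetric, such that $\rho_\omega(D)=r$ and $\rho_\omega(Z)>t$.

**Proof:** Choose $u\in(\beta,r)$ and $t'$ so that $t<t'<(u+\beta)/(1+u)$. Let $B_k'$ be a cycle of $k\ge3$ vertices with edge weights $u/\omega$. Form $B_k$ by attaching to each vertex a tail, namely a path of $k$ new vertices. The edges within a tail have weight $\sqrt\beta/\omega$, and the attaching edge has weight $\sqrt{\beta-u^2}/\omega$.

Give the $j$th vertex of the cycle the level $j$, and the $l$th vertex of its tail the level $j+l$. Numbering by increasing level produces a seam with twist $k-2$.

Put $\mu=2\sqrt\beta/\omega<1$, so that $Y(\omega,\mu)=\beta$. Let $v$ equal $1$ on the tails and $\sqrt{\beta/(\beta-u^2)}$ on the cycle. Then $B_kv\le\mu v$. On the tails this is immediate, and on the cycle it reduces to $(\sqrt\beta-u)^2\ge0$. Hence $\rho(B_k)\le\mu$.

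Let $\nu=\nu_\omega(\eta)$ with $|\eta|^2>\beta$. By the three-term recurrence, the first diagonal element of the resolvent of a tail is

$$\frac\omega\eta\cdot\frac{1-(\beta/\eta^2)^k}{1-(\beta/\eta^2)^{k+1}}.$$

This tends to $\omega/\eta$ locally uniformly. The common value of the $f_j$ in Lemma 4(b) therefore tends to

$$\frac\omega u\Big(\nu-\frac{\beta-u^2}{\omega\eta}\Big)=\frac\eta u+\frac u\eta .$$

Since $\nu_\omega$ is locally invertible for $|\eta|^2>\beta$, it follows that

$$\limsup|\tau_k(\nu_k)|^{1/m_k}\le u/|\eta|\qquad\text{when }\nu_k\to\nu_\omega(\eta).$$

The right side is less than $|\eta|$ if $|\eta|^2>u$. Lemma 3(a) gives $\limsup r_\omega(B_k)\le u<r$.

For the bare cycle, use Lemma 4(c) at $iy=\nu_\omega(i\sqrt{t'})$. Here

$$\xi-\xi^{-1}=\frac{t'-\beta}{u\sqrt{t'}}<\frac{1-t'}{\sqrt{t'}},$$

so $\xi^{-1}>\sqrt{t'}$. Lemma 3(b) gives $\liminf r_\omega(B_k')\ge t'$.

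Fix $k$ with $r_\omega(B_k)<r$ and $r_\omega(B_k')>t$. Increase the weight of one tail edge continuously. As the Jacobi radius approaches $1$, so does the convergence factor, by Lemma 2(a). At some intermediate weight we therefore have an admissible $B$ with $r_\omega(B)=r$. Realize it as $B_D$. Taking $Z$ sufficiently large on the tails, and equal to $D$ on the cycle, gives $\rho_\omega(Z)>t$ by (3.4). This completes the proof.

For fixed $\omega$ and $\beta<r<\sqrt\beta$, the supremum of $\rho_\omega(Z)$ thus lies between $(r+\beta)/(1+r)$ and $\sqrt\beta$. We have not determined its exact value.

### 5.3 Non-symmetric matrices

In Young's linear theory, symmetry serves only to make the Jacobi eigenvalues real. One might hope that a real spectrum is also enough for (1.4).

Let $\mu=\rho(D^{-1}(E+F))$. It is classical that overrelaxation converges for an M-matrix with Jacobi radius at most $\mu$ when $0<\omega<2/(1+\mu)$; see [9]. Under (1.2), therefore, $\rho_\omega(Z)<1$ in that range. A consistent ordering and a real spectrum do not raise this bound on $\omega$. The construction uses the higher block presentation of a shift, a standard device of symbolic dynamics [13].

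**Theorem 4:** Let $0<\mu<1$ and $2/(1+\mu)<\omega<2$. There is a system satisfying (1.2) in which $A$ is 2-cyclic and consistently ordered, the only Jacobi eigenvalues of $A$ are $0$ and $\pm\mu$, and

$$\rho_\omega(D)=Y(\omega,\mu)<1<\rho_\omega(Z).$$

If $\mu>1/\sqrt2$, this applies to Young's parameter $\omega_b$.

**Proof:** Let $j$ be a positive integer, and define $p\in(0,1)$ by $(1-p)^j=1/2$. Let $S$ be the transition matrix of the following chain on binary words of length $4j$: drop the first letter, and append $1$ with probability $p$ or $0$ with probability $1-p$. Then $S$ is irreducible. All rows of $S^{4j}$ are equal, so the only eigenvalues of $S$ are $0$ and $1$. The matrix

$$A=I-\mu\begin{pmatrix}0&S\\I&0\end{pmatrix}$$

has the properties asserted of $A$. For such a block form, Young's relation [5] states that $\eta^2\ne0$ is an eigenvalue of the iteration matrix exactly when $\nu_\omega(\eta)$ is a Jacobi eigenvalue. In particular, $\rho_\omega(D)=Y(\omega,\mu)$.

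Let $V$ be the set of non-zero words whose ones all occupy positions of the same parity, and let $S_V$ be the corresponding principal submatrix. Every transition within $V$ reverses that parity. This is clear if a one survives the shift. Otherwise a one leaves at position $1$ and another enters at the even position $4j$. Hence $S_V$ is similar to $-S_V$, and $-\rho(S_V)$ is an eigenvalue.

Divide a random sequence of letters into blocks of length $2j$. With probability $1/4$, a block has zeros at all odd positions and at least one non-zero letter. If all blocks have this property, every window of length $4j$ lies in $V$. The probability that the first $l$ windows lie in $V$ is therefore at least a positive constant times $4^{-l/(2j)}$. This probability is at most $\|S_V^{\,l-1}\|_\infty$, so

$$\rho(S_V)\ge2^{-1/j}.$$

Let $Z$ tend to infinity at those indices of the first block that are outside $V$, and keep $Z=D$ elsewhere. The limit of $Z^{-1}(E+F)$ has the eigenvalue $i\mu'$, where $\mu'=\mu\sqrt{\rho(S_V)}$. By Young's relation, the limiting iteration matrix has the eigenvalue $-s^2$, where $s>0$ solves

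$$s-\beta/s=\omega\mu'.$$

For large $j$ we have $\omega\mu'>2-\omega=1-\beta$, and hence $s>1$. By continuity, $\rho_\omega(Z)>1$ for some finite $Z$.

Finally, $\omega_b>2/(1+\mu)$ exactly when $\mu>1/\sqrt2$. This completes the proof.
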